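\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KF}{\textsc{KeepFirst}}

\title{One name or nearly all:\\ memory in ballot models with varying slates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To carry a ballot model from one election to another, we must say what happens when the candidates change. We study models in which each party has an unlimited slate of interchangeable candidates and a withdrawal just strikes a name from the ballots. Suppose that, among $m$ candidates, the next name on a ballot depends only on the set of names already used and the last $k(m)$ of them, where $m-k(m)\to\infty$. We show that it then depends only on that set and the last name, as in the autocomplete model of Duchin and Tapp. This holds even if the model is retrained for every pool. If one rule, reading only those recent names and the remaining candidates, serves all pools, and all bullet votes have positive probability, then the model must be \KF{} autocomplete. Its matrix for any pool is given in closed form by $p^2+p$ pairwise statistics on $p$ parties. We also prove a de Finetti theorem. Ballot probabilities depend only on party-level $k$-gram counts, for some $k$ sublinear in ballot length, exactly when they depend only on succession counts, and exactly when the electorate is a mixture of voters who follow random Euler tours. Head-to-head counts support only voters who sort the parties into tiers.
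\end{abstract}

\section{Introduction}

A {\em statistical culture} is a probabilistic recipe for filling out ranked ballots. Duchin and Tapp~\cite{DT} recently proposed a family of cultures called {\em autocomplete}. They count how often each name directly follows each other name in a real election, and they generate new ballots from a random walk with those frequencies. On Scottish data this outperforms parallel methods built from positional or head-to-head summaries. However, the model is tied to the candidates it was trained on, and they close by asking for a way to pool elections, using party structure to let the candidates vary.

We take up that question in two forms:
\begin{itemize}
\item Which sequential generators remain coherent as candidates enter and withdraw? \quad and
\item Which summaries of a ballot can determine its probability in every candidate pool at once?
\end{itemize}
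We treat candidates of the same party as interchangeable, and we ask for {\em consistency}: generating a ballot and then striking a name must give the same distribution as generating a ballot without that candidate. This is the assumption made whenever an election is recounted with a candidate removed.

Predictive text suggests that there should be a hierarchy of answers, with models that look back two names, or three, or ten, each richer than the last. We show that for consistent ballot models there is no such hierarchy. A model must look back over nearly the whole ballot in some pools, or else it looks back only one name. Summaries collapse in the same way, with counts of longer strings supporting exactly the same cultures as counts of adjacent pairs. We then describe the surviving models explicitly in the cases listed in Table~\ref{tab:summary}.

\subsection{Related work}

The memoryless case is classical. If each name is chosen by a rule that sees only the remaining candidates, then consistency and positivity lead to the Plackett--Luce model~\cite{Luce,BM,Plackett}. Yellott~\cite{Yellott} used replicated alternatives to characterize the same model, and slates play a similar role here. Richer sequential models~\cite{CFV,SRU} and stop tokens~\cite{AU} are well studied, but are not in general consistent. Boehmer, Faliszewski, and Kraiczy~\cite{BFK} show how experiments can be distorted when a culture scales badly with the number of candidates. Shalizi and Rinaldo~\cite{SR} study the parallel problem for network models.

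Listing the states of a random walk in order of first visit, the rule called \KF{} in~\cite{DT}, gives the ranking distribution behind the Markov chain choice model of Blanchet, Gallego, and Goyal~\cite{BGG}; see~\cite{Berbeglia,ABL}. The consistency of that model is known, and our contribution is the converse. Gupta and Hsu~\cite{GH} recover its parameters from choices among two and three products. Our inversion formula applies the same kind of first-step equations to ranked pairs.

Diaconis and Freedman~\cite{DF} characterized the recurrent sequences whose probabilities depend only on the initial state and transition counts. Zaman~\cite{Zaman} made the link to Euler tours, and Halberstam and Hutchcroft~\cite{HH} settled the transient case. In that theory a sequence is shortened at its end, and each order of Markov chain gives a strictly larger class. Withdrawal instead deletes names from the middle. Choi and Evans~\cite{CE} describe all two-letter word distributions that are consistent under deletion, with no sufficiency condition (see also~\cite{Gerstenberg}), and we borrow their quantile construction. The closest precedents for our classifications concern regenerative compositions~\cite{GP05}, Gibbs partitions~\cite{GP06}, and permutations whose probability depends on the number of descents~\cite{GO}.

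\subsection{Contributions}

All results concern consistent cultures with interchangeable candidates within each party. Ballots may be partial, and slates are unlimited except in Theorem~\ref{thm:finite}.
\begin{enumerate}
\item We prove that memory $k(m)$ with $m-k(m)\to\infty$ implies memory one, even when each pool has its own parameters (Theorem~\ref{thm:collapse}). We give a quantitative version for finite slates (Theorem~\ref{thm:finite}).
\item When one such rule serves all pools, we show under a positivity condition that it is \KF{} (Theorem~\ref{thm:keepfirst}). When all bullet votes are possible, we parametrize every such model and recover it from pairwise data (Theorem~\ref{thm:clock}).
\item We classify the cultures for which sublinear $k$-gram counts are sufficient (Theorem~\ref{thm:tour}) and those for which head-to-head counts are sufficient (Theorem~\ref{thm:tier}). With two or more parties, the second class lies strictly inside the first.
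\end{enumerate}

\begin{table}[htb]\centering
\begin{tabular}{|l|l|}
\hline
assumption & what survives\\ \hline\hline
memory $k(m)$ with $m-k(m)\to\infty$ & memory one\\
the same, with one rule and all bullet votes possible & \KF{} on a party-level chain\\
$k$-gram counts suffice, $k$ sublinear & mixtures of tour voters\\
succession counts suffice & mixtures of tour voters\\
head-to-head counts suffice & mixtures of tier voters\\ \hline
\end{tabular}
\caption{Consequences of consistency for unlimited, interchangeable slates.}\label{tab:summary}
\end{table}

\section{Preliminaries}

\paragraph{Pools and ballots}
There are $p$ {\em parties}, each with a countably infinite slate of candidates. A party can stand for any class of candidates that the model does not distinguish. Candidates of the same party are {\em siblings}. A {\em pool} $S$ is a finite set of candidates, and a {\em ballot} on $S$ is a sequence of distinct members of $S$, possibly empty. It is {\em complete} if it uses all of $S$ and a {\em bullet vote} if it has length one. The symbol $\star$ marks the start and the end of a ballot.

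\paragraph{Cultures}
A {\em culture} assigns to each pool $S$ a distribution $\nu_S$ on its ballots, subject to two conditions. It is {\em consistent}: for $S'\subset S$, striking the names outside $S'$ carries $\nu_S$ to $\nu_{S'}$. It is {\em symmetric}: probabilities are unchanged when candidates are relabeled within parties.

By Kolmogorov's extension theorem, a culture is realized by a {\em master ballot}. This is a random, totally ordered subset of all the candidates whose restriction to each pool $S$ has law $\nu_S$. We use de Finetti's theorem in its usual form: an infinite exchangeable sequence with values in $[0,1]$ is i.i.d.\ given its limiting empirical distribution.

\paragraph{Autocomplete}
Let $M=(m_{ij})$ be a transition matrix on $S\cup\{\star\}$. The rule \KF{} runs the walk from $\star$ until it returns to $\star$ or has visited all of $S$, and lists the candidates in order of first visit. We allow $m_{\star\star}>0$, which produces empty ballots.

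\section{Memory}

\begin{definition}[Memory, portability]
A distribution on ballots has {\em memory} $k\ge1$ if, after any prefix of positive probability, the law of the next symbol depends only on the set of names in the prefix and its last $k$ names (the whole prefix, if it is shorter).

A culture is {\em forgetful} if there is a function $k(m)$ with $m-k(m)\to\infty$ such that every $\nu_S$ has memory $k(|S|)$. It is {\em portable} if, in addition, for each $m$ a single rule serves all pools of size at most $m$: the law of the next symbol is a function of the last $k(m)$ names and the set of candidates in the pool who are still unranked.
\end{definition}

The dependence on sets is arbitrary, so these are weak requirements. On a fixed pool, the methods \textsc{Reject}, \textsc{Terminate}, \KF, \textsc{SARW}, and \textsc{MaxEntropy} of~\cite{DT} have memory one, as do the position, Plackett--Luce, and Mallows models. Versions of \textsc{SARW} or \textsc{Reject} whose weights read the last $k$ names have memory $k$. If they use one table of weights for every pool, they have the form required for portability.

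\begin{theorem}[One name or nearly all]\label{thm:collapse}
A forgetful culture has memory one in every pool. In a portable culture, the law of the next symbol is a function of the last name and the set of unranked candidates, and this function is the same in all pools.
\end{theorem}

Thus a culture either has memory one, or there is a constant $C$ such that, for infinitely many $m$, some pool of size $m$ requires memory at least $m-C$.

\begin{proof}
Fix a party $a$, a finite set $Y$ of candidates, a sequence $x$ of distinct candidates outside $Y$, and a ballot $\tau$ on $Y$. Add $n$ further candidates of party $a$ to those in $x$ and $Y$. In this pool, let $\varphi_{x,\tau}(n)$ be the probability that the ballot reads $x$, then the $n$ new names in some order, then $\tau$.

Consider the event that the master ballot, restricted to the candidates in $x$ and $Y$, equals $x\tau$. Given this event, the indicators that the other members of $a$ are ranked after $x$ and before $\tau$ are exchangeable. By de Finetti's theorem there is a finite measure $\rho_{x,\tau}$ on $[0,1]$ with
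$$\varphi_{x,\tau}(n)=\int s^n\,d\rho_{x,\tau}(s).$$

Let $\tau'$ be another ballot on $Y$. Let $x'$ be a reordering of $x$ or, in the portable case, any sequence of distinct candidates outside $Y$. The pools in question have size $n+O(1)$, so for large $n$ the new names fill the whole memory. The continuation then has the same law whether those names follow $x$ or $x'$, which gives
\begin{equation}\label{eq:minor}
\varphi_{x,\tau}(n)\,\varphi_{x',\tau'}(n)=\varphi_{x,\tau'}(n)\,\varphi_{x',\tau}(n)\qquad\text{for all }n\ge n_0.
\end{equation}
(If either prefix has probability zero, both sides vanish.)

Each side of \eqref{eq:minor} is the $n$th moment of a finite measure on $[0,1]$, namely the image of a product measure under $(s,t)\mapsto st$. Call these two measures $\kappa$ and $\kappa'$. The measures $s^{n_0}\kappa$ and $s^{n_0}\kappa'$ agree on all polynomials, so they are equal. Hence $\kappa=\kappa'$ on $(0,1]$, and \eqref{eq:minor} also holds for $n=1$.

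Let $y$ be the single new name. Summing over $\tau'$ shows that the prefixes $xy$ and $x'y$ have the same continuation law whenever both have positive probability. This proves both statements.
\end{proof}

\begin{example}
Let half the voters rank five parties in the order $a,b,c,d,e$ and half in the order $b,a,c,e,d$, with each slate in random order. Take $m-4$ candidates from $c$ and one from each other party. Then memory $m-4$ is not enough, so the second alternative does occur. When $m=5$, every sub-pool has memory two, but the full pool does not have memory one. So the theorem needs the freedom to add siblings.
\end{example}

The proof above uses very long runs of siblings, which may be very unlikely. A different argument shows that the collapse is already under way when slates are finite.

\begin{theorem}[Finite slates]\label{thm:finite}
Suppose consistent, symmetric distributions with memory $k$ are given on all subsets of a finite pool $S^+$. Let $S\subset S^+$ have size $m$, and suppose every member of $S$ has at least $N\geq 1$ siblings in $S^+\setminus S$. Then $\nu_S$ is within total variation distance $m^2(k-1)/N$ of a distribution with memory one.
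\end{theorem}

The proof is in Appendix~\ref{app:finite}.

\section{Portable generation}

Call a culture {\em two-sided} if every bullet vote has positive probability in every pool. Call it {\em full} if ballots are always complete and every complete ballot has positive probability.

\subsection{Characterizing \KF}

As in~\cite{DT}, let $\mu_j$ be the probability that $j$ is ranked. Let $h_{ij}$ be the probability that $i\succ j$, where ranked candidates count as above unranked ones. By consistency, neither number depends on the pool. For a two-sided culture, set
$$\eta_{ij}=\frac{\mu_j-h_{ji}}{h_{ij}}\qquad(i\neq j).$$
In the pool $\{i,j\}$, this is the probability that a ballot starting with $i$ goes on to $j$. Let $K=K_S$ be the matrix on $S$ with ones on the diagonal and $\eta_{ij}$ elsewhere.

\begin{theorem}[Portable cultures]\label{thm:keepfirst}
Let $\nu$ be a portable culture that is two-sided or full, and let $S$ be a pool. Let $m_{\star j}$ be the probability under $\nu_S$ that the first symbol is $j$, and let $m_{ij}$ be the probability that the second symbol is $j$ given that the first is $i$. Then $\nu_S$ is the \KF{} distribution of $M=(m_{ij})$.

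In the two-sided case $K$ is invertible, and for distinct candidates $i,j\in S$,
\begin{equation}\label{eq:closed}
m_{ij}=-\frac{(K^{-1})_{ij}}{(K^{-1})_{ii}},\qquad m_{\star j}=\sum_{c\in S}\mu_c\,(K^{-1})_{cj}.
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:collapse}, the continuation after a name $i$, with a set $R$ unranked, has a law $Q(i,R)$ that depends on nothing else. It is always defined, because $i$ can come first in the pool $R\cup\{i\}$. Put $Q(\star,R)=\nu_R$.

We claim that $Q(i,R\cup\{c\})$ restricts to $Q(i,R)$. For $i=\star$ this is consistency. Otherwise, work in the pool $R\cup\{i,c\}$ and condition on $i$ coming first once $c$ is struck. By consistency, the restriction of the ballot to $R$ then has law $Q(i,R)$. If the ballot starts with $c,i$, its continuation also has law $Q(i,R)$. The only other possibility, which has positive probability, is that it starts with $i$ and continues according to $Q(i,R\cup\{c\})$. The claim follows.

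Let $q(i,R,j)$ be the probability that $Q(i,R)$ begins with $j\in R\cup\{\star\}$. For $R\subset R'$ and $i\notin R'$, the claim and conditioning on the first symbol give
\begin{equation}\label{eq:step}
q(i,R,j)=q(i,R',j)+\sum_{c\in R'\setminus R}q(i,R',c)\,q(c,R,j).
\end{equation}
Take $R'=S\setminus\{i\}$, so that $q(i,R',\cdot)$ is row $i$ of $M$. Then \eqref{eq:step} is the system of first-step equations for the probability that the walk leaving $i$ first enters $R\cup\{\star\}$ at $j$. For nonempty $R$, either positivity hypothesis lets the walk enter this set in one step from any candidate outside it, so the solution is unique. These entrance probabilities are exactly the next-symbol probabilities of \KF.

Now suppose $\nu$ is two-sided, and write $\eta_{\star j}=\mu_j$. Taking $R=\{j\}$ in \eqref{eq:step} gives
\begin{equation}\label{eq:pair}
\eta_{ij}=\sum_{c\in R'}q(i,R',c)\,K_{cj}\qquad(j\in R',\ i\notin R').
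\end{equation}
Let $\widehat M$ be the candidate block of $M$. By \eqref{eq:pair} with $R'=S\setminus\{i\}$, the matrix $(I-\widehat M)K$ is diagonal. Its $i$th entry is $1-\sum_{c\ne i} m_{ic}\eta_{ci}\ge m_{i\star}>0$. So $K$ is invertible, and each row of $I-\widehat M$ is a multiple of the corresponding row of $K^{-1}$. Since $m_{ii}=0$, this gives the first formula in \eqref{eq:closed}. The second is \eqref{eq:pair} with $i=\star$ and $R'=S$.
\end{proof}

\begin{remark}
The generating matrix $M$ records successions from first to second place. It generally differs from the succession matrix of~\cite{DT}, which averages over all places. So the theorem singles out both a processing rule and a way to train it.
\end{remark}

\subsection{Pooling across elections}

By symmetry, $\mu$ and $\eta$ depend only on parties. We write $\mu_b$ and $\eta_{ab}$, where $\eta_{aa}$ refers to two distinct siblings. Every election drawn from the culture gives estimates of those entries that its pool contains, and \eqref{eq:closed} turns the $p^2+p$ numbers into a generator for any other pool. It remains to say which models arise.

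\begin{definition}[Clock cultures]
Partition the parties into {\em coalitions}, and give each party a rate $\lambda_a>0$. Take a continuous-time Markov chain on the coalitions and an absorbing state $\star$, with any initial distribution, such that every coalition is visited with positive probability and absorption is certain. Each candidate of party $a$ has an independent exponential clock of rate $\lambda_a$, which runs only while the chain is at the coalition of $a$. The ballot lists the candidates whose clocks ring, in the order that they ring.
\end{definition}

A single coalition, entered at the start, gives Plackett--Luce with a stop token.

\begin{theorem}[Classification]\label{thm:clock}
A culture is portable and two-sided if and only if it is a clock culture. Such a culture is determined by the numbers $\mu_b$ and $\eta_{ab}$.
\end{theorem}

The proof, in Appendix~\ref{app:clock}, also gives a finite test. Given numbers $\mu_b>0$ and $0\le\eta_{ab}<1$, define a matrix $G$ and a row vector $\gamma$ by
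\begin{equation}\label{eq:G}
G_{ab}=\frac{\eta_{ab}}{1-\eta_{bb}},\qquad \gamma_b=\frac{\mu_b}{1-\eta_{bb}}.
\end{equation}
Suppose $G$ is invertible. Then the numbers come from a two-sided portable culture exactly when $G^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums, and $\gamma G^{-1}$ is nonnegative with sum at most one.

\begin{example}
For two parties with $\mu_a=\mu_b=3/10$, $\eta_{aa}=\eta_{bb}=2/5$, and $\eta_{ab}=\eta_{ba}=1/5$, we get $G^{-1}=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $\gamma G^{-1}=(\frac12,\frac12)$. The voter starts at a random party, switches at rate one, and stops at rate one. If $a$ fields two candidates and $b$ fields one, a ballot starting with an $a$ candidate continues to the sibling with probability $3/8$, crosses to $b$ with probability $1/8$, and otherwise ends.
\end{example}

\section{Comparing summaries}

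Mixing voter blocs usually destroys bounded memory, because early names reveal the voter's bloc. We now turn to a condition that is preserved by mixing.

Replace each name on a ballot by its party, and pad both ends with $k-1$ copies of $\star$. The {\em $k$-gram counts} record how often each word of length $k$ occurs consecutively. For $k=2$ these are the {\em succession counts}. The {\em head-to-head counts} record how many candidates of each party are ranked and, for all parties $a,b$, the number of pairs $i\succ j$ with $i$ in $a$ and $j$ in $b$.

A summary is {\em sufficient} for a culture if, in each pool, ballots with the same summary are equally likely. For instance, suppose a ballot's probability is proportional to a product of weights on its party-level $k$-grams, as in \textsc{Reject} or \textsc{MaxEntropy} when $k=2$. Then $k$-gram counts are sufficient. They remain so if any number of such blocs are mixed and all weights are refitted for each pool.

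\begin{definition}[Tour voters]
Choose {\em mention rates} $\theta\in[0,1]^p$ and a partition $\Pi$ of the parties with $\theta_a>0$ into coalitions. A {\em skeleton} is a finite word that uses every coalition and has no two equal letters adjacent. Its {\em graph} is the directed multigraph on $\Pi\cup\{\star\}$ given by its succession counts. Fix such a graph $\Gamma$. The {\em tour voter} of type $(\theta,\Pi,\Gamma)$ makes the following independent choices.
\begin{enumerate}
\item Draw a uniform skeleton with graph $\Gamma$, that is, a uniform Euler tour from $\star$.
\item For each coalition $B$, visited $v_B$ times, cut a copy of $[0,1]$ at $v_B-1$ uniform points. Assign the pieces to the visits in order.
\item Mention each candidate of party $a$ with probability $\theta_a$, at a uniform point of its coalition's interval.
\end{enumerate}
The mentioned candidates are ranked by visit, and within a visit by their points. If every $v_B=1$, we call this a {\em tier voter}.
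\end{definition}

\begin{example}
The skeletons $abaca$ and $acaba$ are the two tours of their graph. The corresponding voter splits party $a$ into three runs of random sizes and places $b$ and $c$ between them in random order.
\end{example}

\begin{theorem}[A de Finetti theorem for succession]\label{thm:tour}
For a culture, the following are equivalent.
\begin{enumerate}
\item For some function $k(\ell)\ge2$ with $k(\ell)=o(\ell)$, any two ballots of length $\ell$ on the same pool with the same $k(\ell)$-gram counts are equally likely.
\item Succession counts are sufficient.
\item The culture is a mixture of tour voters.
\end{enumerate}
The mixing distribution on types $(\theta,\Pi,\Gamma)$ is unique.
\end{theorem}

\begin{theorem}[Head-to-head counts]\label{thm:tier}
Head-to-head counts are sufficient for a culture if and only if it is a mixture of tier voters. In that case succession counts are also sufficient.
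\end{theorem}

The main step in both proofs is to view a pair of parties from each side. Sufficiency constrains how the $b$ candidates sit among the $a$ candidates, and it constrains the reverse in the same way. The two constraints are compatible only if the parties alternate finitely often or are shuffled together uniformly. Details are in Appendix~\ref{app:summaries}.

\begin{remark}
Theorem~\ref{thm:tour} suggests a new processing rule for autocomplete. Run a walk on parties from $\star$ to $\star$, with no immediate repeats. Keep the whole raw ballot as a skeleton, and fill it with candidates by steps 2 and 3, leaving unvisited parties unranked. Walks with the same graph are equally likely, so this is a mixture of tour voters. It has $O(p^2)$ parameters and is consistent on every pool.
\end{remark}

\section{Conclusion}

Succession data were introduced in~\cite{DT} as a simple summary that works well in practice. Our results give a structural reason to prefer them. With unlimited interchangeable slates and consistency under withdrawal, no fixed longer memory and no fixed longer $k$-gram adds any models, while head-to-head counts support only tiers. Among portable generators that allow all bullet votes, \KF{} is the only choice, and pairwise statistics determine it.

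One limitation is that consistency and symmetry within parties are modeling assumptions, and we have not tested how well these cultures fit real elections. We have also not classified the memory-one cultures that fail to be portable, nor determined whether the bound in Theorem~\ref{thm:finite} is sharp.

\begin{thebibliography}{99}\small
\bibitem{ABL} Y. Akcay, G. Berbeglia, and Y.-S. Lin. Estimation, prediction, and assortment optimization for Markov chain choice models with panel data. arXiv:2607.09817, 2026.
\bibitem{AU} A. Awadelkarim and J. Ugander. Statistical models of top-$k$ partial orders. {\em KDD}, 2024.
\bibitem{Berbeglia} G. Berbeglia. Discrete choice models based on random walks. {\em Operations Research Letters} 44, 2016.
\bibitem{BGG} J. Blanchet, G. Gallego, and V. Goyal. A Markov chain approximation to choice modeling. {\em Operations Research} 64, 2016.
\bibitem{BM} H. D. Block and J. Marschak. Random orderings and stochastic theories of responses. In {\em Contributions to Probability and Statistics}. Stanford University Press, 1960.
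\bibitem{BFK} N. Boehmer, P. Faliszewski, and S. Kraiczy. Properties of the Mallows model depending on the number of alternatives: A warning for an experimentalist. {\em ICML}, 2023.
\bibitem{CE} H. S. Choi and S. N. Evans. Doob--Martin compactification of a Markov chain for growing random words sequentially. arXiv:1605.03512, 2016.
\bibitem{CFV} D. Critchlow, M. Fligner, and J. Verducci. Probability models on rankings. {\em Journal of Mathematical Psychology} 35, 1991.
\bibitem{DF} P. Diaconis and D. Freedman. De Finetti's theorem for Markov chains. {\em Annals of Probability} 8, 1980.
\bibitem{DT} M. Duchin and K. Tapp. An autocomplete model for elections. arXiv:2610.33035, 2026.
\bibitem{Gerstenberg} J. Gerstenberg. General erased-word processes: Product-type filtrations, ergodic laws and Martin boundaries. arXiv:1712.00384, 2017.
\bibitem{GO} A. Gnedin and G. Olshanski. The boundary of the Eulerian number triangle. {\em Moscow Mathematical Journal} 6, 2006.
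\bibitem{GP05} A. Gnedin and J. Pitman. Regenerative composition structures. {\em Annals of Probability} 33, 2005.
\bibitem{GP06} A. Gnedin and J. Pitman. Exchangeable Gibbs partitions and Stirling triangles. {\em Journal of Mathematical Sciences} 138, 2006.
\bibitem{GH} A. Gupta and D. Hsu. Parameter identification in Markov chain choice models. arXiv:1706.00729, 2017.
\bibitem{HH} N. Halberstam and T. Hutchcroft. Proof of the Diaconis--Freedman conjecture on partially-exchangeable processes. arXiv:2405.20276, 2024.
\bibitem{Luce} R. D. Luce. {\em Individual Choice Behavior}. Wiley, 1959.
\bibitem{Plackett} R. L. Plackett. The analysis of permutations. {\em Applied Statistics} 24, 1975.
\bibitem{SRU} A. Seshadri, S. Ragain, and J. Ugander. Learning rich rankings. {\em NeurIPS}, 2020.
\bibitem{SR} C. Shalizi and A. Rinaldo. Consistency under sampling of exponential random graph models. {\em Annals of Statistics} 41, 2013.
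\bibitem{Yellott} J. I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. {\em Journal of Mathematical Psychology} 15, 1977.
\bibitem{Zaman} A. Zaman. Urn models for Markov exchangeability. {\em Annals of Probability} 12, 1984.
\end{thebibliography}

\appendix

\section{Details on finite slates}\label{app:finite}

We prove Theorem~\ref{thm:finite}. We may assume $k\le N$, since otherwise the bound is trivial. Fix $y\in S$ and a partition $S\setminus\{y\}=X\sqcup Y$. For $k\le n\le N$, work in the pool $X\cup Y\cup Z$, where $Z$ consists of $n$ siblings of $y$ from $S^+\setminus S$.

Let $z_1,z_2,\dots$ be the ranked members of $Z$ in ballot order. Say that $z_i$ is {\em in the gap} if it exists and the members of $X\cup Y$ above it are exactly $X$. The siblings in the gap are consecutive on the ballot. Define matrices, with rows indexed by orderings $x$ of $X$ and columns by ballots $\tau$ on $Y$, by
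$$T^n_i(x,\tau)=\P\bigl(z_i,\dots,z_{i+k-1}\text{ are in the gap, and the restriction to }X\cup Y\text{ is }x\tau\bigr)$$
for $1\le i\le n-k+1$. For $i\le n-k$, define $V_i^n$ in the same way using $z_i,\dots,z_{i+k}$.

\begin{lemma}\label{lem:windows}
Each nonzero $T_i^n$ is a positive multiple of a product $\alpha_i\otimes\beta_i$ of probability vectors (which depend on $n$). If $V_i^n\ne0$, then $T_i^n$ and $T_{i+1}^n$ are nonzero and $V_i^n$ is a positive multiple of $\alpha_i\otimes\beta_{i+1}$. For $1\le i\le n-k$,
\begin{equation}\label{eq:delete}
n\,T_i^{n-1}=i\,T^n_{i+1}+(k-1)\,V^n_i+(n-i-k+1)\,T_i^n.
\end{equation}
\end{lemma}

\begin{proof}
Whether $z_i,\dots,z_{i+k-1}$ are in the gap is decided by the prefix ending at $z_{i+k-1}$. Every qualifying prefix consists of $X$ and $i+k-1$ siblings, and ends in $k$ siblings. By memory $k$ and symmetry, $\tau$ has the same law $\beta_i$ after all of these prefixes. This gives the product form.

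For the same reason, the probability that another member of $Z$ comes next is the same after all of them. When that happens, the extended prefix qualifies for $T^n_{i+1}$, so $\tau$ has law $\beta_{i+1}$. This gives the statement about $V_i^n$.

For \eqref{eq:delete}, number the unranked members of $Z$ after the ranked ones, and strike the member with a uniformly random index $d$. The event defining $T_i^{n-1}$ becomes the one defining $T_{i+1}^n$ if $d\le i$, the one defining $V_i^n$ if $i<d<i+k$, and the one defining $T_i^n$ otherwise.
\end{proof}

\begin{lemma}\label{lem:rankone}
The matrix $T=\frac1N\sum_iT_i^N$ has rank at most one.
\end{lemma}

\begin{proof}
Call $(n,i,j)$ {\em bad} if $i<j$, both $T_i^n$ and $T_j^n$ are nonzero, $\alpha_i\ne\alpha_j$, and $\beta_i\ne\beta_j$. Suppose there is a bad triple, and choose one with $j-i$ minimal.

Suppose $j=i+1$. Distinct probability vectors are linearly independent. In the bases $(\alpha_i,\alpha_j)$ and $(\beta_i,\beta_j)$, the right side of \eqref{eq:delete} is triangular with positive diagonal. So $T_i^{n-1}$ has rank two, contradicting Lemma~\ref{lem:windows}.

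Suppose $j>i+1$. By minimality, each nonzero $T_l^n$ with $i<l<j$ shares a factor with both $T_i^n$ and $T_j^n$. It is therefore a multiple of $\alpha_i\otimes\beta_j$ or of $\alpha_j\otimes\beta_i$. These two forms cannot both occur, again by minimality. If the second form does not occur, \eqref{eq:delete} gives
$$T_i^{n-1}=\alpha_i\otimes(c\beta_i+c'\beta_j),\qquad T_{j-1}^{n-1}=(d\alpha_j+d'\alpha_i)\otimes\beta_j$$
with $c,d>0$ and $c',d'\ge0$. If the first form does not occur, it gives
$$T_i^{n-1}=(c\alpha_i+c'\alpha_j)\otimes\beta_i,\qquad T_{j-1}^{n-1}=\alpha_j\otimes(d\beta_j+d'\beta_i)$$
with the same signs. In either case $(n-1,i,j-1)$ is bad, a contradiction.

So any two of the pairs $(\alpha_i,\beta_i)$ at level $N$ agree in some coordinate. If two of them differ in $\beta$, they share their $\alpha$, and every other pair must share it too. Hence all the $\alpha_i$ agree or all the $\beta_i$ agree.
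\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $J(x,\tau)=\nu_S(xy\tau)$. By symmetry, we may compute $J$ with $y$ replaced by a uniformly random member of $Z$, where $|Z|=N$. A ballot with $g$ siblings in the gap is counted $g$ times in $NJ$ and $\max(g-k+1,0)$ times in $NT$. So $J\ge T$ entrywise, and
$$\sum_{x,\tau}(J-T)(x,\tau)\le\frac{k-1}{N}\,\P\bigl(X\text{ is the set of names in a prefix of the ballot on }S\setminus\{y\}\bigr).$$
A ballot on $S\setminus\{y\}$ has at most $m$ prefixes. Summing over all $X$ and $y$ therefore gives a total of at most $m^2(k-1)/N$.

Now define a generator with memory one. Draw the first symbol as $\nu_S$ does. After a prefix with names $X\cup\{y\}$ that ends in $y$, write the corresponding $T$ as a multiple of $\alpha\otimes\beta$ and draw the first symbol of a sample from $\beta$. (If $T=0$, stop.) Couple this generator with $\nu_S$ optimally at each step.

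Weighted by the probability of the prefix $xy$ under $\nu_S$, both rules give a symbol $j$ mass at least $\sum T(x,\tau)$, summed over the $\tau$ that begin with $j$. So the coupling first fails after $xy$ with probability at most $\sum_\tau(J-T)(x,\tau)$. Summing over prefixes proves the theorem.
\end{proof}

\section{Details on clock cultures}\label{app:clock}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
A clock culture is consistent and symmetric by construction. When a candidate's clock rings, the chain is at that candidate's coalition and the remaining clocks are memoryless, so the culture is portable with $k=1$. It is two-sided because every coalition can be visited and the total running time is finite.

We record its pairwise statistics. Write $[a]$ for the coalition of $a$, $\pi$ for the initial probabilities of the coalitions, and $g_{BB'}$ for the expected time spent at $B'$ starting from $B$. Let the clock of a candidate in $b$ keep ringing as a Poisson process. Starting from $[a]$, the expected number of rings is $g_{[a][b]}\lambda_b$. Conditioning on the first ring shows that this equals $\eta_{ab}(1+g_{[b][b]}\lambda_b)$. Taking $a=b$ identifies the last factor as $1/(1-\eta_{bb})$. The same argument applies from the start, so in the notation of \eqref{eq:G},
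\begin{equation}\label{eq:green}
G_{ab}=g_{[a][b]}\lambda_b,\qquad\gamma_b=(\pi g)_{[b]}\lambda_b.
\end{equation}

Conversely, let $\nu$ be portable and two-sided, so that $\mu_b>0$ and $\eta_{bb}<1$. By Theorem~\ref{thm:keepfirst}, $\nu$ is determined by $(\mu,\eta)$, and hence by $(\gamma,G)$. It suffices to put $(\gamma,G)$ in the form \eqref{eq:green}.

Let $R$ contain $N$ candidates of each party. Let $(P_N)_{ab}$ be the probability that a candidate of party $a$ is followed by one of party $b$ when $R$ is the unranked set. Let $(\xi_N)_b$ be the probability that a ballot on $R$ starts in party $b$. Equation \eqref{eq:pair} reads
$$\eta_{ab}=\sum_d(P_N)_{ad}\,\eta_{db}+\tfrac1N(P_N)_{ab}(1-\eta_{bb}),$$
and similarly for $\xi_N$. That is,
\begin{equation}\label{eq:resolvent}
P_N(I+NG)=NG,\qquad\xi_N(I+NG)=N\gamma.
\end{equation}
The matrix $I+NG$ is invertible, because a left null vector would give one for $K_R$ that is constant on parties. Thus $P_N=I-(I+NG)^{-1}$ commutes with $G$, has the same rank as $G$, and is a rational function of $N$. It is also substochastic, so it converges to a substochastic matrix $P$. Dividing \eqref{eq:resolvent} by $N$ and passing to the limit gives
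$$PG=GP=G,\qquad \operatorname{rank}P\le\operatorname{rank}G.$$
Since $\gamma(I-P_N)=\xi_N/N$, we have $\gamma P=\gamma$. Since $P_N(I-P)=N(I+NG)^{-1}G(I-P)=0$, we have $P^2=P$.

Because $\gamma$ is strictly positive and invariant, $P$ is stochastic and has no transient states. Take its recurrent classes as the coalitions. Because $P^2=P$, each row of $P$ is the stationary distribution of its class, whose entries we call $\lambda_b>0$. Define $E_{aB}=\mathbf 1(a\in B)$ and $\Lambda_{Bb}=\lambda_b\mathbf 1(b\in B)$, so that $P=E\Lambda$ and $\Lambda E=I$. With $g=\Lambda GE$, we get $G=PGP=Eg\Lambda$. The rank inequality shows that $g$ is invertible.

Since $GE=Eg$, equation \eqref{eq:resolvent} gives, for large $N$,
$$\Lambda P_NE=Ng(I+Ng)^{-1}=I-g^{-1}/N+O(N^{-2}),\qquad \xi_NE\longrightarrow\pi:=\gamma Eg^{-1}.$$
The matrices $\Lambda P_NE$ are substochastic, so $-g^{-1}$ has nonnegative off-diagonal entries and nonpositive row sums. It is therefore the rate matrix of a chain with absorption. Its invertibility means that absorption is certain and that $g$ is the matrix of expected occupation times. The vector $\pi$ is nonnegative with sum at most one, and we put the remaining initial mass on $\star$. Finally, $\gamma=\gamma E\Lambda=\pi g\Lambda$. This completes \eqref{eq:green}, and $\gamma>0$ shows that every coalition can be visited.
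\end{proof}

If $G$ is invertible, then $P=I$ and $g=G$, which gives the necessity of the test following \eqref{eq:G}. For sufficiency, take the chain with rate matrix $-G^{-1}$, initial probabilities $\gamma G^{-1}$, and all $\lambda_a=1$.

\section{Details on summaries}\label{app:summaries}

\subsection{Setup}

We first reduce to complete ballots. Let $\theta_a$ be the limiting fraction of party $a$ that is ranked on the master ballot, and write $\theta_c=\theta_a$ for a candidate $c$ of that party. If an event $A$ involves finitely many candidates, not including $c$, then averaging over the siblings of $c$ gives
$$\P(A,\ c\text{ is ranked}\mid\theta)=\theta_c\,\P(A\mid\theta).$$
Let $A_\sigma$ be the event that the names in $\sigma$ are all ranked, in that order. It follows that $F_\theta(\sigma)=\P(A_\sigma\mid\theta)/\prod_{c\in\sigma}\theta_c$ almost surely defines a culture of complete ballots on the parties with $\theta_a>0$, and that
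$$\nu_S(\sigma)=\E\Bigl[F_\theta(\sigma)\prod_{c\in\sigma}\theta_c\prod_{c\in S\setminus\sigma}(1-\theta_c)\Bigr],$$
where the integrand is zero if some $c\in\sigma$ has $\theta_c=0$.

Suppose two orderings $\sigma,\sigma'$ of the same set are equally likely in every pool that contains them. The products $\prod_{c\in S\setminus\sigma}(1-\theta_c)$ span all polynomials in $\theta$, so $F_\theta(\sigma)=F_\theta(\sigma')$ almost surely wherever these are defined. Thus $F_\theta$ inherits each of our sufficiency conditions. To derive the mixture representations, it is enough to treat $F_\theta$ and then average over $\theta$.

So assume that ballots are complete. For a party $a$ and any candidate $x$, let $U_a(x)$ be the limiting fraction of party $a$ ranked above $x$. This {\em quantile} is nondecreasing along the ballot. The order within party $a$ is uniform, so the values $U_a(z)$ for $z$ in $a$ are i.i.d.\ uniform. In particular, at most one such $z$ has $U_a(z)=U_a(x)$. By symmetry among infinitely many siblings, almost surely no $z\ne x$ does. Hence
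\begin{equation}\label{eq:quantile}
U_a(z)\neq U_a(x),\quad\text{and}\quad z\succ x\iff U_a(z)<U_a(x),\qquad\text{for all } z\ne x\text{ with $z$ in }a.
\end{equation}

Put $a$ and $b$ in the same {\em coalition} $B$ if $U_a=U_b$, and write $U_B$ for the common quantile. This defines a random partition $\Pi$. Two distinct parties in one coalition alternate infinitely often, meaning that their number of alternations in finite pools is unbounded.

Suppose that parties in different coalitions alternate finitely often. Then the number of maximal single-coalition runs in a pool is bounded, so the master ballot consists of finitely many such runs. It has a skeleton $s$ with a graph $\Gamma$. The runs of $B$ occupy intervals of $U_B$ values, separated by $v_B-1$ {\em cut points}. By \eqref{eq:quantile}, only finitely many members of $B$ can sit at its cut points, so by symmetry none do. In particular each interval has positive length.

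Given $\Pi$, $s$, and the cut points, the quantiles of the candidates within their own parties are i.i.d.\ uniform. Indeed, the conditioning data are invariant under finite relabelings. We may therefore replace any finite list of candidates by randomly chosen siblings among the first $N$, and let $N\to\infty$. To recognize a mixture of tour voters, it thus remains to prove finite alternation and to find the law of the skeleton and cut points.

\subsection{Tour voters}

We use one counting observation twice. Suppose a complete ballot is divided into single-party runs of length at least $k$, with a possibly empty {\em junction} between consecutive runs and at each end. Record each junction as a party word, together with the party or $\star$ on either side. Then the pool and the multiset of junctions determine the $k$-gram counts. To see this, note that a window of length $k$ either lies within a run or overlaps exactly one junction. The windows at a junction are determined by its record. The number of windows within runs of a party is determined by the number and total length of those runs.

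\begin{lemma}\label{lem:twoparty}
Suppose a culture of complete ballots satisfies condition 1 of Theorem~\ref{thm:tour}. Then almost surely, any two parties $a,b$ that alternate infinitely often have $U_a=U_b$.
\end{lemma}

\begin{proof}
Group the $b$ candidates into classes by their value of $U_a$, and call a class {\em interior} if this value lies in $(0,1)$. The {\em pattern} of a set of $b$ candidates records its classes, the order within each class, and which classes have value $0$ or $1$.

Fix the first $n$ candidates of $b$ and a pattern $\omega$ for them with $j$ interior classes. Add the first $N$ candidates of $a$, and put $k=k(N+n)=o(N)$. Let $A_N$ be the event that every run of $a$ has length at least $k$ and the maximal blocks of $b$ are as prescribed by $\omega$, with the classes of value $0$ and $1$ at the two ends. By \eqref{eq:quantile}, the indicator of $A_N$ converges almost surely to the indicator that the pattern is $\omega$.

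By the counting observation, all ballots in $A_N$ are equally likely. Given $A_N$, the interior blocks are therefore in uniform order, and the run lengths independently form a uniform composition of $N$ into $j+1$ parts of size at least $k$. Letting $N\to\infty$ shows that, given the pattern, the values of the interior classes are i.i.d.\ uniform. By martingale convergence as $n\to\infty$, the same is true given the pattern of the whole slate.

If $a$ and $b$ alternate infinitely often, there are infinitely many classes, so their values are dense. Then any two $a$ candidates are separated by a $b$ candidate, and each has $b$ candidates above and below it. By \eqref{eq:quantile}, the classes of $a$ with respect to $U_b$ are all interior singletons. Exchanging the two parties, the classes of $b$ with respect to $U_a$ are also all interior singletons. The values of $U_a$ on party $b$ are therefore i.i.d.\ uniform, so the fraction of party $b$ above any candidate $x$ is $U_a(x)$.
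\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tour}]
$(1)\Rightarrow(3)$. By the setup and Lemma~\ref{lem:twoparty}, we may assume ballots are complete, and the master ballot has a finite skeleton. Fix a value $(\Pi_0,\Gamma_0)$ of $(\Pi,\Gamma)$ with positive probability. Choose a {\em leader} party in each part of $\Pi_0$, and call the candidates of the other parties {\em followers}.

Take the pool with the first $N$ candidates of each leader and the first $L$ of each other party. Let $k=o(N)$ be the corresponding window length. Let $A_{N,L}$ be the event that
\begin{itemize}
\item each follower is immediately preceded and followed by candidates of its leader;
\item every maximal run of a leader has length at least $k$; and
\item the skeleton with respect to $\Pi_0$ has graph $\Gamma_0$.
\end{itemize}
The junctions are determined by $\Gamma_0$ and $L$, so all ballots in $A_{N,L}$ are equally likely. Such a ballot is specified by a skeleton with graph $\Gamma_0$ and, freely for each part $B$, the following data: an interleaving of its $v_B-1$ cuts with its followers, a composition of $N$ into parts of size at least $k$ around these separators, and an ordering of the leader's candidates. Hence, given $A_{N,L}$, the skeleton is uniform. As $N\to\infty$, the rescaled cuts converge in law to sorted uniform points, independent across parts and independent of the skeleton.

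Define an event $A_L$ for the master ballot as follows. The leaders lie in different coalitions of $\Pi$, and the ballot restricted to the leaders has graph $\Gamma_0$. The selected followers of each leader $a$ lie strictly inside runs of $a$ in that restricted ballot, at distinct values of $U_a$.

On $A_L$, all the relevant runs grow linearly in $N$, so $A_{N,L}$ holds for large $N$. If $A_L$ fails, then one of four things happens. Two leaders alternate unboundedly, or the leaders' graph is wrong, or a follower is not inside a run of its leader, or two followers of one leader have no candidate of that leader between them. In each case $A_{N,L}$ fails for large $N$. So, given $A_L$, the skeleton and cut points of the leaders have the law in steps 1 and 2 of the definition of a tour voter.

The events $A_L$ decrease with $L$, and their intersection is almost surely $\{\Pi=\Pi_0,\Gamma=\Gamma_0\}$. Indeed, on the latter event followers have distinct quantiles that avoid the cut points. Conversely, on the intersection each follower party alternates infinitely often with its leader, so it lies in the leader's coalition by Lemma~\ref{lem:twoparty}. On this event the skeleton and cut points of the leaders are those of the whole ballot. Letting $L\to\infty$ shows that, given $(\Pi,\Gamma)$, the master ballot is that of a tour voter.

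$(3)\Rightarrow(2)$. Sufficiency of succession counts is preserved by mixing, by mentioning candidates independently at party-level rates, and by dividing a party into several parties that are treated alike. So consider one tour voter with all $\theta_a=1$ and one party per coalition.

Take $N$ candidates of each party, and the uniform distribution on complete ballots whose skeleton has graph $\Gamma$. The probability of a ballot is a function of its succession counts. This property survives striking a candidate. To see this, let $f$ be the function and $c$ the party of the struck candidate. A ballot with succession counts $C$ in the smaller pool has probability
$$\sum_{a,b}C_{ab}\,f(C-e_{ab}+e_{ac}+e_{cb}),$$
where $a,b$ range over the parties and $\star$, and $e_{ab}$ is a matrix unit. So the property holds on every sub-pool. The skeleton is uniform and the run lengths are independent uniform compositions, so these restrictions converge to the tour voter as $N\to\infty$.

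$(2)\Rightarrow(1)$ is immediate. Finally, the type $(\theta,\Pi,\Gamma)$ of a tour voter can almost surely be read from the master ballot, so the mixing distribution is unique.
\end{proof}

\subsection{Tier voters}

\begin{proof}[Proof of Theorem~\ref{thm:tier}]
Given the mentioned candidates, a tier voter is uniform on the orderings that put no pair out of tier order. Head-to-head counts detect this condition, so they are sufficient for any mixture of tier voters.

For the converse, assume ballots are complete and fix parties $a\ne b$. Take $N$ candidates of $a$ and $j\ge2$ of $b$, and let $r_i$ be the number of $a$ candidates above the $i$th labeled $b$ candidate. The head-to-head counts are determined by $\sum r_i$. Given this sum, the vector $r$ therefore has weight proportional to the number of ballots that realize it. This number is $1$ when the coordinates are distinct and is always at most $j!$.

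As $N\to\infty$, the vector $r/N$ converges to the vector $u$ of $U_a$ values. If $\frac1N\sum r_i\to t\in(0,j)$, the lattice points equidistribute on the slice $\{u\in[0,1]^j:\sum u_i=t\}$, and a vanishing fraction of them have ties. If $t$ is $0$ or $j$, the slice is a single point. So, given its sum, $u$ is uniform on its slice. The passage from this property to exponential densities is a classical kind of de Finetti argument, which we give directly.

The $u_i$ are i.i.d.\ given a random measure $\rho$. By the case $j=2$, almost surely either $u_1=u_2\in\{0,1\}$, or $u_1,u_2$ are distinct points of $(0,1)$. Hence $\rho$ is $\delta_0$, $\delta_1$, or atomless.

Next let $I,J,I'=I+\delta,J'=J-\delta$ be intervals in $(0,1)$. The boxes $I\times J\times I\times J$, $\;I\times J\times I'\times J'$, and $I'\times J'\times I'\times J'$ are translates by vectors with sum zero. By the case $j=4$ they are equally likely, so
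$$\E\bigl[(\rho(I)\rho(J)-\rho(I')\rho(J'))^2\bigr]=0.$$
Thus, almost surely, the masses $w_i$ of consecutive open dyadic intervals of any fixed length satisfy $w_i^2=w_{i-1}w_{i+1}$. If $\rho$ is atomless, then at every sufficiently fine scale some interior $w_i$ is positive. All of them are then positive and form a geometric progression. So $\rho$ has density proportional to $e^{\kappa t}$ for some real $\kappa$.

In that case, let $\Phi$ be the distribution function of $\rho$. Then $U_b=\Phi\circ U_a$, so the values of $U_b$ on party $a$ have distribution function $\Phi^{-1}$. Exchanging the parties, $\Phi^{-1}$ must also have an exponential derivative. But if $\kappa\ne0$, its derivative is the reciprocal of a nonconstant linear function. Hence $\kappa=0$ and $U_a=U_b$.

So any two parties either lie in one coalition or have one entirely above the other. The skeleton visits each coalition once, and by the setup the culture is a mixture of tier voters.
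\end{proof}

\end{document}
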